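# Dominance without confidence for solutions of bounded stochastic programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a stochastic program with bounded lower semicontinuous integrand and compact feasible set, the empirical solutions are asymptotically dominated by the true solution set. We show that, without further assumptions, no statistical procedure can improve this to convergence or to shrinking confidence regions. For one explicit program, no estimator of the solution set is consistent for all distributions. For another, any regions which shrink to the solution whenever it is unique and sharp have, for some such distribution, coverage probabilities with lower limit zero. Conversely, every such integrand has finite-sample confidence regions which converge to the solution set whenever the distribution has no singular continuous part. For models which contain all smooth densities and are closed under mixing, conditioning and diffeomorphisms, this condition is also necessary for such regions to exist for all integrands.

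## 1 Introduction.

We study the stochastic program

$$(\mathcal P)\ \left\|\ \begin{array}{l} F_\mu(x)=\int H(x,\omega)\,d\mu(\omega)=\min!\\ x\in S\end{array}\right.$$

for an unknown law $\mu$ on $\mathbb R^d$. Throughout, $S\subseteq\mathbb R^m$ is nonempty and compact, and an *integrand* is a known real function $H$ on $S\times\mathbb R^d$ which is

(i) jointly Borel measurable,

(ii) lower semicontinuous in $x$ for every $\omega$,

(iii) bounded.

The solution set $A(\mu)=\operatorname{argmin}_S F_\mu$ is then nonempty and compact. An i.i.d. sample $\xi_1,\xi_2,\dots$ from $\mu$ gives the empirical program

$$(\mathcal P_n)\ \Big\|\ Z_n(x)=\frac1n\sum_{i=1}^nH(x,\xi_i)=\min!,\qquad x\in S.$$

For every $\mu$, $Z_n$ epi-converges to $F_\mu$ almost surely (Artstein and Wets (1995)). By Theorem 1.3 of Pflug (1991), $A(\mu)$ therefore asymptotically dominates $\operatorname{argmin}Z_n$. This relation is one-sided, and the confidence sets which Theorem 1.4 of that paper derives from it depend on the unknown limit program.

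**Main problem.** Can some other use of the sample produce sets which converge to $A(\mu)$? Can it produce sets which are dominated by $A(\mu)$ and still contain a solution with a guaranteed probability?

The theory of dominance was developed further by Vogel (2006) and Ferger (2024, 2025). Positive answers to the main problem are known under additional assumptions. The universal confidence sets of Pflug (2003) and Vogel (2008) use concentration bounds which are uniform in $x$. Chernozhukov, Hong and Tamer (2007) use a rate of uniform convergence to make sets of near-minimizers converge. Blanchard and Jaffe (2022) obtain such convergence for Fréchet means and suggest that it extends to general nonconvex programs. Takatsu and Kuchibhotla (2025) obtain coverage in great generality by sample splitting, but need further conditions to bound the size of their regions.

On the negative side, heavy tails can prevent inference about a mean (Bahadur and Savage (1956), Dembo and Peres (1994)), and certain functionals of a density allow only one-sided finite-sample bounds (Donoho (1988)). In our examples the integrand is bounded, and the conclusions hold even if coverage is required only asymptotically, for each $\mu$ separately.

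We equip the closed sets with the Painlevé–Kuratowski topology and write $\mathcal M_K$ for the family of closed sets which miss $K$. In Pflug's terminology, a law $P$ asymptotically dominates $(P_n)$ if
$$P(\mathcal M_{K_1}\cup\dots\cup\mathcal M_{K_k})\le\liminf_nP_n(\mathcal M_{K_1}\cup\dots\cup\mathcal M_{K_k})$$
for all finite collections of compact sets. For subsets of $S$ and $P$ the point mass at $A(\mu)$, this reduces to the condition in the following definition.

**1.1 Definition.** A *rule* is a sequence $(C_n)$ of closed subsets of $S$, where $C_n$ is a Borel function of $\xi_1,\dots,\xi_n$ and possibly of an independent uniform random variable. The rule is *dominated at $\mu$* if
$$P_\mu(C_n\subseteq G)\to1\qquad\text{for every open }G\supseteq A(\mu).$$

The rule $\operatorname{argmin}Z_n$ is dominated at every $\mu$. Any rule which converges to $A(\mu)$ in probability is dominated at $\mu$.

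Our counterexamples have $S=[0,1]$ and
$$H_\kappa(x,\omega)=\kappa x+\mathbb 1\{(x,\omega)\notin E\},\qquad\kappa\in\{0,1\},\tag{1}$$
where $E$ is closed. Every closed set is the zero set of a nonnegative $C^\infty$ function, so the objective is a linear cost plus the probability of violating one smooth constraint.

Let $\Gamma$ be the middle-thirds Cantor set, and let $\mathcal N$ be the set of laws on $\mathbb R$ which vanish on all translates of $\Gamma$. It is convex, and it is complete for the variation distance $\|\mu-\mu'\|=\sup_B|\mu(B)-\mu'(B)|$. A subset of a complete metric space is *residual* if it contains a countable intersection of dense open sets. By Baire's theorem it is then dense.

**1.2 Theorem.** Let $d=1$ and $E=\{(x,\omega):x+\omega\in\Gamma\}$, so that $F_\mu(x)=1+\kappa x$ for $\mu\in\mathcal N$.

(a) Let $\kappa=0$. Suppose that a rule is dominated at every $\mu$ for which the solution is unique. Then for a residual set of $\mu\in\mathcal N$, although $A(\mu)=[0,1]$,
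$$\limsup_nP_\mu(C_n\subseteq G)=1\quad\text{for every nonempty open interval }G\subseteq(0,1).\tag{2}$$

(b) Let $\kappa=1$. Suppose that a rule is dominated at every $\mu$ which has a sharp solution $x^*$, in the sense that
$$F_\mu(x)\ge F_\mu(x^*)+|x-x^*|\qquad\text{for all }x\in[0,1].\tag{3}$$
Then for a residual set of $\mu\in\mathcal N$, although (3) holds with $x^*=0$,
$$\liminf_nP_\mu(0\in C_n)=0.\tag{4}$$

By (a), no choice of tolerances $\epsilon_n$, even one based on the data, makes the $\epsilon_n$-minimizers of $Z_n$ converge to $A(\mu)$ for all $\mu$. In the model (3) the solution is estimated consistently and the growth function is known. By (b), there are nevertheless no shrinking confidence regions of any positive asymptotic level.

If the level is required to hold uniformly in $\mu$, more can be said.

**1.3 Theorem.** For the program of Theorem 1.2 (a) there are laws $\nu_a$, $a\in\Gamma$, with $A(\nu_a)=\{a\}$ and the following properties.

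(a) Under each $\nu_a$, with probability tending to one, all minimizers of $Z_n$ lie within $3^{-n/\log n}$ of $a$.

(b) Given any rule, let $\beta_n$ be the infimum of $P_\mu(A(\mu)\subseteq C_n)$ over all $\mu$ with a unique solution. Then for almost every $a$ with respect to the Cantor distribution,
$$\mathbb E_{\nu_a}\operatorname{Leb}(C_n)\ge\beta_n\qquad\text{for all }n.$$

The bound in (b) is attained by ignoring the data and returning $[0,1]$ with probability $\beta_n$ and $\emptyset$ otherwise.

The next theorem shows how much can be gained over dominance.

**1.4 Theorem.** Let $H$ be an integrand, $\lambda$ a $\sigma$-finite measure on $\mathbb R^d$, and $0<\alpha<1$. There is a rule such that
$$P_\mu(A(\mu)\subseteq C_n\text{ for all }n)\ge1-\alpha\qquad\text{for every }\mu,\tag{5}$$
and $C_n\to A(\mu)$ almost surely in the Hausdorff metric in each of the following cases:

(a) $\sup_S|Z_n-F_\mu|\to0$ almost surely;

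(b) every $H(\cdot,\omega)$ has at most countably many discontinuities;

(c) $\mu$ is the sum of a discrete measure and a measure which is absolutely continuous with respect to $\lambda$.

With Lebesgue measure as $\lambda$, case (c) covers every integrand and every law without singular continuous part. Our last result says that no coordinate-free model reaches further.

Let $\mathcal D$ be the set of laws on $\mathbb R^d$ with a $C^\infty$ density, not necessarily bounded. We give it the topology of convergence of the densities in $L^1$ together with locally uniform convergence of all their derivatives. This topology is completely metrizable.

**1.5 Theorem.** Let $\mathcal Q\supseteq\mathcal D$ be a set of laws on $\mathbb R^d$ which is closed under finite mixtures, under conditioning on Borel sets of positive probability, and under taking images by $C^\infty$ diffeomorphisms of $\mathbb R^d$. The following statements are equivalent.

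(a) No law in $\mathcal Q$ has a singular continuous part.

(b) For every $S$, every integrand and every $\alpha\in(0,1)$, some rule satisfies (5) and converges almost surely to $A(\mu)$ for all $\mu\in\mathcal Q$.

(c) For every integrand with $S=[0,1]$, some rule converges in probability to $A(\mu)$ for all $\mu\in\mathcal Q$.

(d) For every integrand with $S=[0,1]$, some rule is dominated at all $\mu\in\mathcal Q$ and satisfies $\liminf_nP_\mu(C_n\cap A(\mu)\ne\emptyset)>0$ for all $\mu\in\mathcal D$.

If (a) fails, there is a closed set $E$ for which the integrands (1) give $F_\mu(x)=1+\kappa x$ for all $\mu\in\mathcal D$, and every rule dominated on $\mathcal Q$ satisfies (2) (if $\kappa=0$) or (4) (if $\kappa=1$) for a residual set of $\mu\in\mathcal D$.

For instance, the model of all atomless laws is too large. The invariance assumption cannot be omitted, since $\lambda$ in Theorem 1.4 may have a singular part.

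Section 2 constructs the families of laws on which the lower bounds rest, and section 3 proves the theorems. Several of the tools are known. Comparing mixtures of product measures is Le Cam's method, and Dembo and Peres (1994) used Baire's theorem for pointwise impossibility results. Devroye and Györfi (1990) used singular laws indexed by random digits to rule out estimation in variation distance. Random singular laws whose samples have densities are discussed by Berti, Pratelli and Rigo (2013). The rule of Theorem 1.4 uses the bounds of stochastic branch and bound (Norkin, Pflug and Ruszczyński (1998); see also Mak, Morton and Wood (1999)), with a choice of candidate points adapted to discontinuous integrands.

## 2 Hidden families of distributions.

We write $\nu^n$ for the $n$-fold product of $\nu$. All families of laws are assumed to depend measurably on their parameter.

**2.1 Definition.** Let $(\Theta,\pi)$ be a probability space and $\mathcal R$ a set of laws. A family $(\nu_\theta)_{\theta\in\Theta}$ is *hidden in $\mathcal R$* if for every $n$ and $\epsilon>0$ there is a family $(\tilde\nu_\theta)$ in $\mathcal R$ with
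$$\Big\|\int\nu_\theta^n\,d\pi(\theta)-\int\tilde\nu_\theta^n\,d\pi(\theta)\Big\|\le\epsilon.$$

For a given rule, an open set $G$ and an integer $N\ge1$, put
$$\mathcal O(G,N)=\{\mu:\ P_\mu(C_n\subseteq G)>1-1/N\text{ for some }n\ge N\}.$$
This set is open for the variation distance, because $\|\mu^n-\mu'^n\|\le n\|\mu-\mu'\|$. Property (2) holds if $\mu\in\mathcal O(G,N)$ for all $N$ and all nonempty open intervals $G\subseteq(0,1)$ with rational endpoints. Property (4) holds if $\mu\in\mathcal O((0,\infty),N)$ for all $N$. To prove that (2) or (4) is residual, it therefore suffices to prove that these sets are dense.

**2.2 Lemma.** Let $(\nu_\theta)$ be hidden in $\mathcal R$, let $\mu$ be a law and $0<w<1$. Suppose that for every $\theta$ the rule is dominated at $\mu_\theta=(1-w)\mu+w\nu_\theta$, and that $A(\mu_\theta)\subseteq G$. Then for every $N$ there is a $\tilde\nu\in\mathcal R$ with
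$$(1-w)\mu+w\tilde\nu\in\mathcal O(G,N).$$

**Proof.** By bounded convergence there is an $n\ge N$ with
$$\int P_{\mu_\theta}(C_n\subseteq G)\,d\pi(\theta)>1-\frac1{2N}.$$
Choose $(\tilde\nu_\theta)$ for this $n$ and $\epsilon=1/(2N)$, and put $\tilde\mu_\theta=(1-w)\mu+w\tilde\nu_\theta$.

Consider the Markov kernel which replaces each of $n$ observations, independently and with probability $1-w$, by a fresh draw from $\mu$. It maps $\nu_\theta^n$ to $\mu_\theta^n$ and $\tilde\nu_\theta^n$ to $\tilde\mu_\theta^n$. It does not depend on $\theta$ and does not increase the variation distance. Hence
$$\int P_{\tilde\mu_\theta}(C_n\subseteq G)\,d\pi(\theta)>1-\frac1N,$$
and some $\tilde\nu_\theta$ has the required property. □

We now construct a hidden family for the Cantor set. Write $a\in\Gamma$ as $a=\sum_{i\ge1}2a_i3^{-i}$ with digits $a_i\in\{0,1\}$. Under the Cantor distribution the digits are independent and uniform. A *cylinder* is a subset of $\Gamma$ obtained by fixing finitely many initial digits.

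Divide the positive integers into the blocks
$$B_l=\{2^l-1,\dots,2^{l+1}-2\},\qquad l\ge1,$$
and let $J_1,J_2,\dots$ be independent, with $J_l$ uniform on $B_l$. Define $\nu_a$ as the law of
$$\xi=\sum_{l\ge1}2(1-2a_{J_l})3^{-J_l}.\tag{6}$$
Then $b=a+\xi$ is the point of $\Gamma$ obtained from $a$ by changing one random digit in each block. A digit $i\in B_l$ is changed with probability $2^{-l}$, and $2\le2^l\le i+1$. Thus
$$P(b_i=0)\ge\frac1{i+1},\qquad P(b_i=1)\ge\frac1{i+1}.\tag{7}$$
The law of $b$ is atomless, so almost surely its digits are not eventually constant.

A *balanced expansion* of a number is a representation $\sum_i\tau_i3^{-i}$ with $\tau_i\in\{-1,0,1\}$. If $b,b'\in\Gamma$, then $(b_i'-b_i)$ is a balanced expansion of $(b'-b)/2$. We need the following fact.

(U) A balanced expansion which does not end in a constant string of $1$'s or of $-1$'s is the only balanced expansion of its sum.

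Indeed, if two expansions $\tau,\tau'$ of one number first differ at place $i$, then
$$3^{-i}\le\Big|\sum_{j>i}(\tau_j-\tau_j')3^{-j}\Big|\le\sum_{j>i}2\cdot3^{-j}=3^{-i}.$$
Equality forces $\tau_j=-\tau_j'$ to be constantly $1$ or constantly $-1$ for $j>i$.

**2.3 Lemma.** Let $\psi(s)=1/(2+\log_3(1/s))$ for $0<s\le1$. Then $\nu_a(\Gamma-a)=1$ and
$$\nu_a(\Gamma-x)\le1-\psi(|x-a|)\qquad\text{for }0<|x-a|\le1.$$

**Proof.** The first assertion says that $b\in\Gamma$. For the second put $t=x-a$, so that $\nu_a(\Gamma-x)=P(b+t\in\Gamma)$. We may assume that this probability is positive. Then $b+t\in\Gamma$ for some $b$ whose digits are not eventually constant, and by (U) the number $t/2$ has a unique balanced expansion $\tau$.

Let $i$ be the first place with $\tau_i\ne0$. The event $b+t\in\Gamma$ implies $b_i+\tau_i\in\{0,1\}$, which determines $b_i$. By (7) its probability is at most $1-1/(i+1)$. Finally $|t|\le3^{1-i}$, so $i+1\le2+\log_3(1/|t|)$. □

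**2.4 Lemma.** Let $\pi$ be the Cantor distribution conditioned on a cylinder. Then the family $(\nu_a)$, with $a$ distributed according to $\pi$, is hidden in $\mathcal N$.

**Proof.** Let $\sigma_1,\sigma_2,\dots$ be independent uniform signs, independent of $(J_l)$. For $k\ge1$ let $\nu_{a,k}$ be the law of
$$\tilde\xi=\sum_{l\le k}2(1-2a_{J_l})3^{-J_l}+\sum_{l>k}2\sigma_l3^{-J_l}.$$
Take $k$ so large that the cylinder fixes no digit in the blocks $B_l$, $l>k$. Draw $a$ from $\pi$ and then $n$ observations according to (6). Condition on all the chosen places. If in each block $l>k$ the $n$ places are distinct, then the signs $1-2a_i$ read in these blocks are independent and uniform, and independent of the digits in the first $k$ blocks. This is also their conditional law when we sample from $\nu_{a,k}$. Hence
$$\Big\|\int\nu_a^n\,d\pi-\int\nu_{a,k}^n\,d\pi\Big\|\le\binom n2\sum_{l>k}2^{-l}=\binom n22^{-k}.$$

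It remains to show that $\nu_{a,k}\in\mathcal N$. We claim that for each real $z$ there is at most one $i\ge2$ such that both $u=z-2\cdot3^{-i}$ and $u'=z+2\cdot3^{-i}$ lie in $\Gamma$. For such an $i$,
$$(u'-u)/2=3^{-(i-1)}-3^{-i}.$$
By (U), the digits of $u$ and $u'$ differ exactly at the places $i-1$ and $i$. So $z=\sum_j(u_j+u_j')3^{-j}$ has the ternary digit $1$ at these two places and the digits $0$ or $2$ elsewhere. Therefore $z$ lies in an open gap of $\Gamma$ of length $3^{-(i-1)}$, and this determines $i$.

Now fix $x\in\mathbb R$ and $l>k$, and let $W$ be the event $x+\tilde\xi\in\Gamma$. Given the variables of all other blocks, $x+\tilde\xi=z+2\sigma_l3^{-J_l}$ with $z$ fixed. By the claim, at most $2^l+1$ of the $2^{l+1}$ equally likely values of $(J_l,\sigma_l)$ lead to $W$. It follows that
$$P\big(W\mid(J_j,\sigma_j)_{j<l}\big)\le\frac34\qquad\text{for all }l>k.$$
By martingale convergence the left side tends to $\mathbb 1_W$ almost surely. Thus $P(W)=0$. □

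Once smooth changes of coordinates are allowed, no arithmetic structure is needed. For a compact set $L$ put $L^+=\{y:\operatorname{dist}(y,L)\le1\}$.

**2.5 Lemma.** Let $\nu$ be an atomless law carried by a compact set $L\subseteq\mathbb R^d$. There are a compact metric space $\Theta$, a probability $\pi$ on it, and $C^\infty$ diffeomorphisms $\varphi_\theta$ of $\mathbb R^d$ such that

(a) $\varphi_\theta(y)$ is jointly continuous in $(\theta,y)$, and $|\varphi_\theta(y)-y|\le1/2$;

(b) the images $\nu_\theta$ of $\nu$ under $\varphi_\theta$ are hidden in $\{\mu\in\mathcal D:\mu(L^+)=1\}$.

**Proof.** Enumerate the open balls with rational centre and radius. Let $g_k\ge0$ be a $C^\infty$ function which is positive exactly on the $k$-th ball. Scale it so that its partial derivatives of orders $0,\dots,k$ are bounded by $2^{-k-1}/d$. Let $\Theta=([0,1]^d)^{\mathbb N}$, let $\pi$ be the product of the uniform laws, and put
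$$\varphi_\theta(y)=y+\sum_{k\ge1}g_k(y)\theta_k.$$
The series defines a $C^\infty$ map whose norm and Lipschitz constant are at most $1/2$. So $\varphi_\theta$ is a diffeomorphism and (a) holds.

Let $y_1,\dots,y_n$ be distinct points. Choose pairwise disjoint balls containing them, with indices $k_1,\dots,k_n$. Given all other coordinates of $\theta$, the point $\varphi_\theta(y_i)$ is a constant plus $g_{k_i}(y_i)\theta_{k_i}$. Hence $(\varphi_\theta(y_1),\dots,\varphi_\theta(y_n))$ has a density under $\pi$.

Since $\nu$ is atomless, $\nu^n$-almost all $n$-tuples consist of distinct points. By Fubini's theorem, $Q_n=\int\nu_\theta^n\,d\pi$ has a density on $\mathbb R^{dn}$.

Let $u_\eta\in\mathcal D$ be carried by the ball of radius $\eta\le1/2$ around $0$, and put $\tilde\nu_\theta=\nu_\theta*u_\eta$. This law belongs to $\mathcal D$ and is carried by $L^+$. Moreover
$$\int\tilde\nu_\theta^n\,d\pi=Q_n*u_\eta^n.$$
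As translation is continuous in $L^1$, the right side tends to $Q_n$ in variation distance for $\eta\to0$. □

## 3 Proofs of the main theorems

**3.1 Proof of Theorem 1.2.** Fix $\mu\in\mathcal N$, $0<w<1$ and a nonempty open interval $I\subseteq(0,1)$. Choose $t$ and $r$ with $[t,t+3^{-r}]\subseteq I$, and let $a$ range over the cylinder $\Gamma\cap[0,3^{-r}]$. Let $\nu_a'$ be the law of $\xi-t$, where $\xi$ has law $\nu_a$. Since $\mathcal N$ is translation invariant, $(\nu_a')$ is hidden in $\mathcal N$ by Lemma 2.4.

Put $\mu_a=(1-w)\mu+w\nu_a'$ and $y=a+t\in I$. Then
$$F_{\mu_a}(x)=1+\kappa x-w\,\nu_a(\Gamma-(x-t)),$$
and Lemma 2.3 gives
$$F_{\mu_a}(x)-F_{\mu_a}(y)\ge\kappa(x-y)+w\,\psi(|x-y|)\qquad\text{for }x\in[0,1],\ x\ne y.\tag{8}$$

(a) For $\kappa=0$, (8) shows that $y$ is the unique solution. So the rule is dominated at every $\mu_a$. By Lemma 2.2, $\mathcal O(I,N)$ contains an element of $\mathcal N$ within distance $w$ of $\mu$. Since $\mu$ and $w$ were arbitrary, $\mathcal O(I,N)\cap\mathcal N$ is dense in $\mathcal N$.

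(b) As $\psi(s)/s\to\infty$ for $s\to0$, there is an $s_0\in(0,1)$ with $w\psi(s)\ge2s$ on $(0,s_0]$. Take $I=(0,s_0)$. The right side of (8) is then at least $|x-y|$. This is clear for $x>y$, and for $x<y$ it follows from $y-x\le s_0$. So every $\mu_a$ satisfies (3) with $x^*=y>0$, and the rule is dominated at it. As before, Lemma 2.2 shows that $\mathcal O((0,\infty),N)\cap\mathcal N$ is dense in $\mathcal N$. □

**3.2 Proof of Theorem 1.3.** Let $\nu_a$ be given by (6). Lemma 2.3 shows that $A(\nu_a)=\{a\}$.

(a) Put $b^{(k)}=a+\xi_k$. Almost surely all $b^{(k)}$ lie in $\Gamma$, and none has eventually constant digits. Then $Z_n(a)=0$, so every minimizer $a+t$ of $Z_n$ satisfies $b^{(k)}+t\in\Gamma$ for all $k\le n$. By (U), $t/2$ has a unique balanced expansion $\tau$, and $b_i^{(k)}+\tau_i\in\{0,1\}$ for all $i$ and all $k\le n$.

If both digits occur among $b_i^{(1)},\dots,b_i^{(n)}$, then $\tau_i=0$. If this happens for all $i\le\ell$, then $|t|\le3^{-\ell}$. By (7), the probability of the contrary event is at most $2\ell e^{-n/(\ell+1)}$. For $\ell=\lceil n/\log n\rceil$ this is $O(1/\log n)$.

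(b) Let $\mu\in\mathcal N$ and $y\in[0,1]$. The points $x-y$ and $x-y+1$ both lie in $\Gamma$ only for $x=y$. So $y$ is the unique solution for the law
$$(1-w)\mu+\tfrac w2(\delta_{-y}+\delta_{1-y}),\qquad0<w<1.$$
Letting $w\to0$ we get $P_\mu(y\in C_n)\ge\beta_n$. Integration over $y$ gives $\mathbb E_\mu\operatorname{Leb}(C_n)\ge\beta_n$ for all $\mu\in\mathcal N$.

Since $0\le\operatorname{Leb}(C_n)\le1$, Lemma 2.4 implies that the average of $a\mapsto\mathbb E_{\nu_a}\operatorname{Leb}(C_n)$ over any cylinder is at least $\beta_n$. By martingale convergence this function is at least $\beta_n$ almost everywhere. Discarding one null set for each $n$ completes the proof. □

**3.3 Proof of Theorem 1.4.** We may assume that $0\le H\le1$ and that $\lambda$ is a probability measure. Put $v=\min_SF_\mu$.

We use two facts about Borel subsets of a product of Polish spaces (Kechris (1995), Theorems 18.18 and 18.10). If all sections are compact, the projection is Borel. If all sections are countable, the set is a countable union of graphs of Borel functions defined on Borel sets. By the first fact, the minimum of an integrand over a compact set and its lexicographically first minimizer are Borel functions of the random argument.

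Let $R_1,R_2,\dots$ be the nondegenerate compact rectangles with rational corners which meet $S$, and let $R_j^o$ be the interior of $R_j$. Put
$$h_j(\omega)=\min_{x\in S\cap R_j}H(x,\omega).$$
By (ii) and monotone convergence,
$$F_\mu(x)=\sup\Big\{\int h_j\,d\mu:\ x\in R_j^o\Big\}\qquad\text{for }x\in S.\tag{9}$$

*The candidates.* For $r\ge0$ let $\lambda_r=\lambda+\sum_{i\le r}\delta_{\xi_i}$. Let $x_{j,r}$ be the lexicographically first minimizer of $\int H(x,\omega)\,d\lambda_r(\omega)$ over $S\cap R_j$. All these points are candidates.

In case (b) we add further ones. Let $D$ be the set of $(x,\omega)$ such that $H(\cdot,\omega)$ is discontinuous at $x$. It is Borel, because by (ii) suprema of $H(\cdot,\omega)$ over open sets may be computed on a fixed countable dense subset of $S$. Its sections are countable, so there are Borel maps $y_l:\mathbb R^d\to S$ whose values at $\omega$ include all discontinuities of $H(\cdot,\omega)$. We add the points $y_l(\xi_i)$.

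Arrange the candidates, with repetitions, in a sequence $x_1,x_2,\dots$ such that $x_i$ depends only on $\xi_1,\dots,\xi_i$. We claim that in each of the three cases
$$\inf_iF_\mu(x_i)=v\qquad\text{almost surely.}\tag{10}$$
Fix $x^*\in A(\mu)$ and rectangles $R_{j(q)}\ni x^*$ whose diameters tend to zero as $q\to\infty$.

In case (a) choose $R_j\supseteq S$. Then $Z_r(x_{j,r})\le Z_r(x^*)+1/r$, and uniform convergence gives (10).

In case (b), if $\mu\{\omega:(x^*,\omega)\in D\}=0$, then $F_\mu$ is continuous at $x^*$, so $F_\mu(x_{j(q),0})\to v$. Otherwise $(x^*,\xi_i)\in D$ for some $i$ almost surely, and $x^*$ itself is a candidate.

In case (c) write $\mu=\mu'+\mu''$ with $\mu'\ll\lambda$ and $\mu''$ discrete. Fix $r$ and put
$$\Delta_q=H(x_{j(q),r},\cdot)-H(x^*,\cdot).$$
By minimality, $\int\Delta_q\,d\lambda_r\le0$. By (ii), the negative parts $\Delta_q^-$ tend to zero pointwise. Hence
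$$\int|\Delta_q|\,d\lambda_r\le2\int\Delta_q^-\,d\lambda_r\to0.$$
So $\Delta_q\to0$ in $\lambda$-measure and at the points $\xi_1,\dots,\xi_r$. As $|\Delta_q|\le1$,
$$\limsup_qF_\mu(x_{j(q),r})\le v+\mu''\big(\mathbb R^d\setminus\{\xi_1,\dots,\xi_r\}\big).$$
Almost surely every atom of $\mu$ occurs in the sample, so the last term tends to zero as $r\to\infty$. This proves (10).

*The rule.* Let $k=\lfloor n/2\rfloor$, let $\hat\mu_n$ be the empirical law of $\xi_{k+1},\dots,\xi_n$, and put $\epsilon_n=\sqrt{\log(4n^3/\alpha)/n}$. Obtain $C_n$ from $S$ by deleting every $R_j^o$, $j\le k$, for which
$$\int h_j\,d\hat\mu_n>\min_{i\le k}F_{\hat\mu_n}(x_i)+2\epsilon_n.\tag{11}$$

Let $W_n$ be the event that each of the $2k$ functions $h_j$ and $H(x_i,\cdot)$, $i,j\le k$, has integrals under $\hat\mu_n$ and $\mu$ which differ by at most $\epsilon_n$. Hoeffding's inequality, applied conditionally on $\xi_1,\dots,\xi_k$, gives
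$$P_\mu(W_n^c)\le2ne^{-n\epsilon_n^2}=\frac{\alpha}{2n^2}.$$
On $W_n$, (11) implies $\int h_j\,d\mu>v$, so no solution is deleted. Summation over $n$ proves (5).

*Convergence.* By the Borel–Cantelli lemma, almost surely $W_n$ occurs, and hence $A(\mu)\subseteq C_n$, for all large $n$. Fix a sample sequence for which this and (10) hold.

If $x\in S\setminus A(\mu)$, then by (9) and (10) there are $i$ and $j$ with $x\in R_j^o$ and $\int h_j\,d\mu>F_\mu(x_i)$. Since $\epsilon_n\to0$, the set $R_j^o$ is deleted for all large $n$. For each $\eta>0$, finitely many such sets cover the compact set $\{x\in S:\operatorname{dist}(x,A(\mu))\ge\eta\}$. Therefore $C_n\to A(\mu)$. □

**3.4 Proof of Theorem 1.5.** Theorem 1.4 (c), with Lebesgue measure as $\lambda$, shows that (a) implies (b). Clearly (b) implies (c) and (d). It remains to prove the final assertion, since it contradicts (c) for $\kappa=0$ and (d) for $\kappa=1$.

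Suppose that $\mu_0\in\mathcal Q$ has a singular continuous part. By inner regularity there is a compact Lebesgue null set $L$ with $\mu_0(L)>0$ which contains no atom of $\mu_0$. The law $\nu=\mu_0(\cdot\mid L)$ is atomless and belongs to $\mathcal Q$. Take $\Theta$, $\pi$ and $\varphi_\theta$ from Lemma 2.5.

Let $I_1,I_2,\dots$ be the nonempty open subintervals of $(0,1)$ with rational endpoints. Choose a set $T_j\subseteq I_j$ homeomorphic to $\Gamma$ and a continuous surjection $\gamma_j:T_j\to\Theta$. Such a map exists for every nonempty compact metric space $\Theta$ (Kechris (1995), Theorem 4.18). Choose vectors $t_j$ with $|t_j|\to\infty$ such that the sets $t_j+L^+$ are pairwise disjoint, and define
$$E=\bigcup_j\big\{(x,\ t_j+\varphi_{\gamma_j(x)}(y)):\ x\in T_j,\ y\in L\big\}.$$
As a locally finite union of compact sets, $E$ is closed. Each section $E_x=\{\omega:(x,\omega)\in E\}$ is a countable union of diffeomorphic images of $L$, and so is Lebesgue null. Thus $F_\mu(x)=1+\kappa x$ for $\mu\in\mathcal D$.

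Let $\nu_{j,\theta}$ be the image of $\nu$ under $y\mapsto t_j+\varphi_\theta(y)$. It belongs to $\mathcal Q$ and is carried by $t_j+L^+$. By construction,
$$\nu_{j,\theta}(E_x)=0\ \text{ if }x\notin T_j,\qquad\nu_{j,\theta}(E_x)=1\ \text{ if }x\in\gamma_j^{-1}(\theta).$$

Fix $\mu\in\mathcal D$ and $0<w<1$. The law $\mu_{j,\theta}=(1-w)\mu+w\nu_{j,\theta}$ belongs to $\mathcal Q$, and its objective is
$$1+\kappa x-w\,\nu_{j,\theta}(E_x).$$
This is at least $1$ outside $T_j$. It is less than $1$ on the nonempty set $\gamma_j^{-1}(\theta)$, provided that $\kappa=0$ or $I_j\subseteq(0,w)$. In both situations $A(\mu_{j,\theta})\subseteq I_j$ for all $\theta$.

For $\kappa=0$, let $G\subseteq(0,1)$ be a nonempty open interval and choose $j$ with $I_j\subseteq G$. For $\kappa=1$, let $G=(0,\infty)$ and choose $j$ with $I_j\subseteq(0,w)$. In either case $j$ can be taken arbitrarily large.

Now let the rule be dominated on $\mathcal Q$. By Lemmas 2.5 and 2.2, for every $N$ there is a $\tilde\nu\in\mathcal D$, carried by $t_j+L^+$, such that
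$$\tilde\mu=(1-w)\mu+w\tilde\nu\in\mathcal O(G,N)\cap\mathcal D.$$
We have $\|\tilde\mu-\mu\|\le w$. On any prescribed ball, the density of $\tilde\mu$ is $1-w$ times that of $\mu$ once $j$ is large. Taking first $w$ small and then $j$ large, we can therefore place $\tilde\mu$ in any given neighbourhood of $\mu$ in $\mathcal D$.

So $\mathcal O(G,N)\cap\mathcal D$ is dense and open in $\mathcal D$. Hence (2), respectively (4), holds on a residual subset of $\mathcal D$. □

**3.5 Remark.** In the last construction, the discontinuities of each $H_\kappa(\cdot,\omega)$ lie in a single set $T_j$, and the $T_j$ may be chosen of Hausdorff dimension zero. So the countable sets in Theorem 1.4 (b) cannot be replaced by sets of Hausdorff dimension zero.
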